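# Sharp Thresholds for Robust Principal Component Analysis with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust PCA with side information, a rank $r$ matrix $L_0=XH_0Y^T$ with known $n\times d$ feature matrices must be recovered from grossly corrupted entries. Chiang, Hsieh and Dhillon (2016) proposed a convex program for this task. Their guarantee covers ranks of order $n^2/(d\log n\log d)$ at a small corruption rate, under a joint incoherence condition. We show that the thresholds of this program are governed by the Chernoff information $J_*$ of the corruption pattern. Our results allow any corruption rate below one half, adversarial error values and missing entries. First, features weaken the joint incoherence condition by a factor exponential in $(n/d)^2$, and the exponent $J_*$ is optimal for the program. Second, when $r\ll d$, the program succeeds up to $rd\log(rd)=(J_*-o(1))n^2$, which no estimator can improve. Third, it recovers every rank once $J_*(n/d)^2\ge(2+\varepsilon)\log d$, and the constant 2 is optimal. After scaling by the usual incoherence parameters, these guarantees hold for arbitrary features.

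## 1. Introduction

Robust principal component analysis separates an observation
$$R=L_0+S_0\in\mathbb R^{n\times n}$$
into a low rank matrix $L_0$ and a matrix $S_0$ of gross errors. Principal Component Pursuit (PCP) does this by convex programming. It tolerates a small constant fraction of randomly placed errors up to rank of order $n/(\log n)^2$ (Candès et al., 2011).

Often each row and column also comes with $d$ features. For this setting, Chiang et al. (2016) introduced PCP with Features (PCPF). Their main theorem asserts exact recovery when the corruption rate is below a small constant and
$$r\le \frac{\rho_r\,n^2}{\max(\mu_0,\mu_2)\,\mu_1\,d\log n\log d}.\tag{1}$$
Here $\rho_r$ is an unspecified constant. The parameters $\mu_0,\mu_1,\mu_2$ are the incoherence of $L_0$, the incoherence of the features, and the joint incoherence of $L_0$.

The dependence on $\mu_2$ is costly. Every positive semidefinite matrix has $\mu_2\ge r$, so for such matrices (1) bounds $r^2$ rather than $r$. Without features this cost is believed to be unavoidable (Chen, 2015). We ask how much of it features remove, and where the true rank boundary lies.

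A simple example suggests the answer. Suppose that the features are indicators of $d$ equal groups. Each entry of $H_0$ is then observed $m=(n/d)^2$ times, and a majority vote lowers the corruption rate from $\rho$ to about $e^{-J_*m}$, where $J_*=-\frac12\log(4\rho(1-\rho))$. General features provide no repeated entries to vote on. We prove that PCPF nevertheless achieves the same exponent for all features with the same incoherence. Our contributions are the following.

- We relax the joint incoherence requirement by the factor $e^{Jm}$ for every $J<J_*$, where $m=n^2/(\mu_1d)^2$.
- We remove the factor $\log n$ from (1). We also find the optimal leading constant, both for ranks small compared with $d$ and for full rank.
- We prove matching lower bounds. The one on rank holds for every estimator, and the one on joint incoherence holds for PCPF with every choice of its weight.

**Connection to prior work.** The convex approach to robust PCA is due to Chandrasekaran et al. (2011) and Candès et al. (2011). It was extended to dense errors (Ganesh et al., 2010) and to sparse sampling (Chen et al., 2013; Li, 2013). Chen (2015) removed joint incoherence from matrix completion, and showed that removing it from robust PCA would contradict the planted clique conjecture. Hariri (2026) and Yan et al. (2026) recently obtained the optimal order $\mu_0rn\log n$ for completion, without corruptions or features.

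With features, Liu & Li (2014) showed that a suitable low rank dictionary reduces the effect of coherence. Niranjan et al. (2017) analyzed a nonconvex method for deterministic error patterns. Chiang et al. (2018) studied sample complexity with missing and corrupted entries, and Yang & Ma (2026) studied noisy inductive completion. To our knowledge, none of these works gives the exponential relaxation or the sharp constants proved here. Our statement about all ranks is closest to the theory of $\ell_1$ row sampling (Talagrand, 1990; Cohen & Peng, 2015), where conditions of the form $m\ge C\log d$ are familiar. Our contribution to that statement is the exact constant.

**Organization of the paper.** Section 2 fixes the model and Section 3 states the results. Section 4 reduces the recovery theorem to five lemmas, which are proved in the Appendix. Section 5 proves the lower bounds, and Section 6 concludes.

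## 2. Problem Setup

Let $1\le r\le d\le n$ and $d\ge2$. The rank $r$ matrix $L_0$ and the features $X,Y\in\mathbb R^{n\times d}$ are fixed. The features have orthonormal columns, and their rows are $\mathbf x_i^T$ and $\mathbf y_j^T$. We write $e=(i,j)$ for an entry. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms.

Independently, each entry is *clean* with probability $p$, *corrupted* with probability $\rho$, and *missing* otherwise, where $0<\rho<p$. We record these cases as $\xi_e=1,-1,0$. On the entries that are not missing we observe $R=L_0+S_0$, where $S_0$ is supported on the corrupted entries. The Chernoff information of the model is
$$J_*=-\log\big(1-(\sqrt p-\sqrt\rho)^2\big).\tag{2}$$
Full observation is the case $p=1-\rho$, with any $\rho<1/2$.

### 2.1. Robust PCA with Features

PCPF is the program
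$$\min_{H,S}\ \|H\|_*+\lambda\|S\|_1\quad\text{s.t. }(XHY^T+S)_e=R_e\ \text{ whenever }\xi_e\ne0.\tag{3}$$
We call it *exact* if $(X^TL_0Y,S_0)$ is its unique solution for **every** $S_0$ supported on the corrupted entries. The error values may therefore be chosen with knowledge of $L_0$ and $\xi$.

Exactness is preserved when a corrupted entry becomes clean. Under full observation, our guarantees thus also hold for a uniformly random support of any fixed size at most $\rho n^2$, with at most twice the failure probability.

### 2.2. Assumptions

**Feasibility Condition.** As in Chiang et al. (2016), we assume $L_0=XH_0Y^T$. Let $H_0=U\Sigma V^T$ be the reduced SVD.

**Incoherence Condition.** Let $\mu_0,\mu_1,\mu_2$ be the smallest numbers such that, for all $i,j$,
$$\|U^T\mathbf x_i\|_2^2,\ \|V^T\mathbf y_j\|_2^2\le\frac{\mu_0r}{n},\qquad \|\mathbf x_i\|_2^2,\ \|\mathbf y_j\|_2^2\le\frac{\mu_1d}{n},\qquad |\mathbf x_i^TUV^T\mathbf y_j|\le\frac{\sqrt{\mu_2r}}{n}.$$
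Chiang et al. use a single parameter for $\mu_0$ and $\mu_2$. We separate them, and set
$$m=\frac{n^2}{(\mu_1d)^2},\qquad \ell=\frac{n^2}{\mu_0\mu_1rd},\qquad \nu=\frac{\sqrt{\mu_2r}}{n}.$$
Since $\mu_0r\le\mu_1d\le n$, we have $1\le m\le\ell$. Cauchy–Schwarz gives $\nu\le\mu_0r/n\le\ell^{-1/2}$.

## 3. Main Results

**Theorem 1 (Main result: Sharp Recovery by PCPF).** *Fix $0<J<J_*$ and let $d_J=de^{-Jm}+\log d$. There are constants $c,c_0,C>0$, depending only on $p,\rho,J$, such that the following hold.*

**a.** *If*
$$r\le c\,\min\left\{\frac{n^2}{\mu_0\mu_1d\log d},\ \frac{n^2}{\mu_2d}\,e^{Jm}\right\},$$
*then PCPF with $\lambda=c_0/\sqrt{d_J}$ is exact with probability at least $1-d^{-10}$.*

**b.** *If*
$$r\log(rd)\le\frac{Jn^2}{\mu_0\mu_1d}\qquad\text{and}\qquad r\le c\,\min\left\{\frac{\mu_1d}{\mu_0},\ \frac{n^2}{\mu_2d}\right\},$$
*then PCPF with $\lambda=c_0/\sqrt d$ is exact with probability at least $1-Cd^{-c}$.*

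**c.** *With probability at least $1-Cd^2e^{-Jm}$, PCPF is exact simultaneously for all $\lambda\ge C$ and all feasible $L_0$, of any rank and incoherence.*

For small enough $\rho_r$, condition (1) implies the hypothesis of part a. That part gains a factor $\log n$ in the standard condition and a factor $\mu_1e^{Jm}\log n\log d$ in the joint condition. Since $\mu_2\le\mu_0^2r$, it also gives a guarantee that does not involve $\mu_2$.

**Corollary 1 (Recovery without Joint Incoherence).** *The conclusion of Theorem 1a holds whenever*
$$\mu_0r\le c\,\min\left\{\frac{n^2}{\mu_1d\log d},\ \frac{n}{\sqrt d}\,e^{Jm/2}\right\}.$$

None of the three parts of Theorem 1 remains true for $J>J_*$.

**Theorem 2 (Lower Bounds).** *Fix $J>J_*$. Let $r\le d$ be powers of two, with $d$ dividing $n$. There are features with $\mu_1=1$ for which the following hold, with $c,C>0$ depending only on $p,\rho,J$.*

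**a.** *For every $\varepsilon>0$ and every estimator, there are a feasible rank $r$ matrix $L_0$ with $\mu_0,\mu_2\le1+\varepsilon$ and a choice of error values such that the estimator returns $L_0$ with probability at most*
$$\exp\big(-c\,rd\,e^{-Jn^2/(rd)}\big).$$

**b.** *There is a feasible rank $r$ matrix with $\mu_0=1$ and $\mu_2=r$ that has the following property. If $r\ge Cn^2e^{Jm}/(\mu_2d)$ and all errors equal 1, then with probability at least $1-e^{-d/4}$ the pair $(H_0,S_0)$ solves (3) for no $\lambda>0$.*

By Theorem 2a, every estimator fails as $d\to\infty$ if $rd\log(rd)\ge(1+\varepsilon)J_*n^2$. This matches Theorem 1b, and for $r=d$ it matches Theorem 1c. Theorem 2b matches the exponent in Theorem 1a.

The exact exponent matters because it determines a power of $n$. Take $\mu_0=\mu_1=1$ and $J_*m=(\beta+o(1))\log d$, so that $d=n^{1-o(1)}$. For positive semidefinite matrices, (1) stops at rank $n^{1/2+o(1)}$. With no assumption on $\mu_2$, Theorems 1 and 2 give the following worst-case picture.

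| Side information | Largest rank guaranteed for PCPF |
|---|---|
| $0\le\beta<1$ | $n^{(1+\beta)/2+o(1)}$ |
| $1<\beta<2$ | of order $d$, but not $d$ itself |
| $\beta>2$ | $d$ |

### 3.1. The Weight in the PCPF Objective

Our weights depend on the features and on $p,\rho,J$, but not on $L_0$. They differ from the weight $1/\sqrt n$ in the theorem of Chiang et al. (2016), and some change is necessary. Section 5 shows that the matrix in Theorem 2b can be recovered only if $\lambda\ge r/n$, whatever the errors are. For $r=d=n^{3/5}$ and large $n$, this matrix satisfies (1), yet it needs $\lambda\ge n^{-2/5}$. Theorem 1a therefore also corrects the weight in that statement.

## 4. The Sketch of Proof

We first compare the adversary with a smooth random noise model. We then show that an approximate dual certificate in that model suffices, and construct one by clipping a least squares solution. From here on, $C$ and $c$ denote positive constants that depend only on $p,\rho,J$ and may change between occurrences.

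Define the subspaces
$$Q=\{XHY^T:H\in\mathbb R^{d\times d}\},\quad T_1=\{XUB^TY^T:B\in\mathbb R^{d\times r}\},\quad T_2=\{XBV^TY^T:B\in\mathbb R^{d\times r}\}.$$
Let $T=T_1+T_2$, and let $T^\perp$ be its orthogonal complement within $Q$. We write $\mathcal P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $E_e$ for a matrix unit. Incoherence gives
$$\|\mathcal P_QE_e\|_F^2\le\frac1m,\qquad \|\mathcal P_{T_1}E_e\|_F^2,\ \|\mathcal P_{T_2}E_e\|_F^2\le\frac1\ell,\qquad\|\mathcal P_TE_e\|_F^2\le\frac2\ell.\tag{4}$$
Let $\mathrm{clip}_t$ be the projection onto $[-t,t]$ and let $\psi_t(x)=x-\mathrm{clip}_t(x)$. Scalar functions act entrywise, and $\circ$ is the entrywise product.

### 4.1. Reduction of Sampling Model

Fix $J<J_1<J_2<J_*$. For $0<\delta\le1/16$ put
$$p'=(1-4\delta)p,\qquad\rho'=4\delta+(1-4\delta)\rho,\qquad s=\tfrac12\log(p'/\rho'),$$
and let $J'$ be (2) evaluated at $(p',\rho')$. By continuity we can fix $\delta$ so small that
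$$p'>\rho'\qquad\text{and}\qquad J'-4\delta s\ge J_2.\tag{5}$$

In the *auxiliary model*, the pairs $(A_e,D_e)$ are independent. Each equals $(1,0)$ with probability $p'-\rho'$, equals $(0,1)$ with probability $2\rho'$, and equals $(0,0)$ otherwise. Let $G$ be an independent standard Gaussian matrix, and set
$$\phi(x)=\mathrm{clip}_1(x/\delta),\qquad N=D\circ\phi(G),\qquad W_e=A_e+\delta,\qquad\kappa=\mathbb E|\phi(G_e)|\ge1-\delta.$$
Thus $A$ marks clean entries and $N$ is symmetric noise.

**Lemma 1 (Comparison).** *Let $\mathcal K\subset Q$ be compact and nonempty, and let*
$$\Theta=\sup_{\Delta\in\mathcal K}\sum_e\big(4\delta-(1-4\delta)\xi_e\big)|\Delta_e|.$$
*For every convex nondecreasing $\Phi$,*
$$\mathbb E\Phi(\Theta)\le\mathbb E\Phi\Big(\sup_{\Delta\in\mathcal K}\big[\kappa^{-1}\langle N,\Delta\rangle-\langle A,|\Delta|\rangle\big]\Big).$$

### 4.2. Dual Certification

A *certificate* is a random matrix $F$ in the auxiliary model with $\|F\|_\infty\le1-\delta$. Its *residual* is
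$$\Psi=\mathcal P_Q(N-W\circ F).$$

**Lemma 2 (Dual Certification).** *Let $\Psi$ be the residual of a certificate.*

**a.** *Suppose $\mathbb E\|\mathcal P_T\Psi\|_\infty\le\delta/4$, $\mathbb E\|\Psi\|\le1/(16\lambda)$ and $\nu<\delta\lambda$. Then PCPF is exact with probability at least*
$$1-\exp\big(-\min\{\delta^2\ell/16,\ 1/(128\lambda^2)\}\big).$$

**b.** *With probability at least $1-\delta^{-2}\,\mathbb E\|\Psi\|_F^2$, PCPF is exact for all feasible $L_0$ and all $\lambda>1/\delta$.*

### 4.3. Construction of Dual Certificates

For a subspace $\mathcal V$, define $\mathcal M:\mathcal V\to\mathcal V$ by $\mathcal Mx=\mathcal P_{\mathcal V}(W\circ x)$. This operator is self-adjoint with spectrum in $[\delta,1+\delta]$. The weighted least squares solution
$$Z_{\mathcal V}=\mathcal M^{-1}\mathcal P_{\mathcal V}N\qquad\text{satisfies}\qquad\mathcal P_{\mathcal V}(N-W\circ Z_{\mathcal V})=0.\tag{6}$$

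**Certificate of the feature space.** Set $F^{\rm feat}=\mathrm{clip}_{1-\delta}(Z_Q)$. By (6), its residual is
$$\Psi^{\rm feat}=\mathcal P_Q\big(W\circ\psi_{1-\delta}(Z_Q)\big).\tag{7}$$

**Certificate of the tangent space.** Using $Z_T$ would lose the factor 2 in (4). We instead add $Z_1=Z_{T_1}$ and $Z_2=Z_{T_2}$, and subtract their overlap:
$$O=\mathrm{median}\{0,\psi_\delta(Z_1),\psi_\delta(Z_2)\},\qquad F^{\rm tan}=\mathrm{clip}_{1-\delta}(Z_1+Z_2-O).$$
The median is taken entrywise. We call the residual $\Psi^{\rm tan}$.

### 4.4. Proving Validity of Dual Certificates

The central estimate says that, on any subspace, clipping is as rare as the failure of a majority vote.

**Lemma 3 (Chernoff Bound for Least Squares).** *Let $\mathcal V$ be a fixed subspace with $\theta_e:=\|\mathcal P_{\mathcal V}E_e\|_F^2\le1/k$ for all $e$. Then*
$$\mathbb E\,\psi_{1-2\delta}\big((Z_{\mathcal V})_e\big)^2\le C\theta_e\exp(-J_1k)\qquad\text{for all }e.$$

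**Lemma 4 (Validity of the Feature Certificate).**

**a.** $\mathbb E\|\Psi^{\rm feat}\|_F^2\le Cd^2e^{-Jm}$.

**b.** *If $\ell\ge\log d$, then* $\mathbb E\|\mathcal P_T\Psi^{\rm feat}\|_\infty\le C(\ell^{-1}\log d)^{1/4}$.

**c.** $\mathbb E\|\Psi^{\rm feat}\|\le C\sqrt{d_J}$.

**Lemma 5 (Validity of the Tangent Certificate).** *If $J\ell\ge\log(rd)$, then:*

**a.** $\mathbb E\|\Psi^{\rm tan}\|\le C\sqrt d$.

**b.** $\mathbb E\|\mathcal P_T\Psi^{\rm tan}\|_\infty\le C(m/\ell)^{1/4}+Cd^{-c}$.

*Proof of Theorem 1.* We choose $c_0$ small first, and then $c$ small in terms of $c_0$.

In part a, the hypotheses read $\log d\le c\ell$ and $\nu^2de^{-Jm}\le c$. Since $\nu^2\le1/\ell$, they give $\nu^2d_J\le2c$, so $\nu<\delta\lambda$. Lemma 4 supplies the other two hypotheses of Lemma 2a. Both terms of the minimum in that lemma are at least $10\log d$.

In part b, the hypotheses read $J\ell\ge\log(rd)$, $m\le c\ell$ and $\nu^2d\le c$. By enlarging $C$ we may assume that $d$ is large. Lemma 5 and Lemma 2a then bound the failure probability by $\exp(-c\min\{\ell,d\})\le Cd^{-c}$.

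Part c follows from Lemma 4a and Lemma 2b. □

### 4.5. Discussions

Two ingredients are borrowed. Passing to random signs at twice the corruption rate is an idea of Candès et al. (2011). We carry it out with the two-point argument behind the contraction principle (Ledoux & Talagrand, 1991), which lets the errors depend on the support. Least squares certificates are also standard (Candès & Recht, 2009).

The main new step is Lemma 3. Each entry of $Z_{\mathcal V}$ is a linear form in the noise, with coefficients that depend on the clean set. We show that the direction of this form is almost always close to one of a bounded number of deterministic directions. A scalar Chernoff bound then applies with no loss in the exponent.

The other difference from the golfing construction of Chiang et al. (2016) is that $F^{\rm feat}$ cancels the noise on all of $Q$, rather than only on $T$. The nuclear norm only has to absorb the clipped entries. This permits a much larger $\lambda$, and hence a much larger $\nu$.

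## 5. Proof of the Lower Bounds

Let $P_k$ be the probability that a sum of $k$ independent copies of $\xi_e$ is negative. Since $\inf_t\mathbb E\exp(-t\xi_e)=e^{-J_*}$, Cramér's theorem gives $k^{-1}\log P_k\to-J_*$. Also $P_k\ge\rho^k>0$. Hence, for $J>J_*$,
$$P_k\ge c\,k\,e^{-Jk}\qquad\text{for all }k\ge1.\tag{8}$$
Let the columns of $X=Y$ be the normalized indicators of $d$ equal groups. Then $\mu_1=1$, and the entries split into $d^2$ cells of size $m$.

*Proof of Theorem 2a.* Let the columns of $U\in\mathbb R^{d\times r}$ be the normalized indicators of $r$ equal groups. Let $V_0$ consist of $r$ columns of a normalized Hadamard matrix of order $d$. For $b\in\{0,1\}^{d\times r}$ put $H_b=U(V_0+tb)^T$. At $t=0$ we have $\mu_0=\mu_2=1$. The singular subspaces and the polar factor are continuous on matrices of rank $r$. For small $t>0$, every $H_b$ therefore has rank $r$ and $\mu_0,\mu_2\le1+\varepsilon$.

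Each entry of $XH_bY^T$ depends on exactly one bit of $b$, and each bit controls $k=n^2/(rd)$ entries. Draw $b$ uniformly, and let each corrupted entry show the value belonging to the opposite bit. The bits are independent under the posterior. Since $p>\rho$, the Bayes rule takes a majority vote for each bit. Its success probability is at most $(1-P_k)^{rd}$, and (8) finishes the proof. □

*Proof of Theorem 2b.* Let $L_0$ be block diagonal with $r$ all-ones blocks of side $n/r$, each a union of cells. Then $\mu_0=1$, $\mu_2=r$, $\|L_0\|_*=n$ and $\|L_0\|_1=n^2/r$.

Suppose $(H_0,S_0)$ solves (3). By the optimality conditions, there is a matrix $\Gamma$ with $\|\Gamma\|_\infty\le1$ such that $\lambda X^T\Gamma Y$ is a subgradient of the nuclear norm at $H_0$. Moreover, $\Gamma$ vanishes on missing entries and equals $\mathrm{sgn}(S_0)$ on the support of $S_0$. It follows that $\lambda\|X^T\Gamma Y\|\le1$ and $\lambda\langle\Gamma,L_0\rangle=n$. The second relation forces $\lambda\ge r/n$.

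Let $K$ be the number of cells with more corrupted than clean entries. When all errors equal 1, each such cell gives an entry of $X^T\Gamma Y$ of size at least $m^{-1/2}$. Therefore
$$K/m\le\|X^T\Gamma Y\|_F^2\le d/\lambda^2\le dn^2/r^2.$$
On the other hand, $K$ is binomial with mean $d^2P_m$. By (8) and the hypothesis with $C$ large, this mean is at least $2mdn^2/r^2\ge2d$. The display thus requires $K\le\mathbb EK/2$, which has probability at most $e^{-\mathbb EK/8}\le e^{-d/4}$. □

## 6. Conclusions

For arbitrary features, PCPF attains the error exponent of a majority vote over $n^2/(\mu_1d)^2$ repeated observations. This determines how far side information relaxes joint incoherence, and the same argument gives optimal rank constants.

Three questions remain open. Theorem 1 attains the sharp exponent and the sharp rank constant with different certificates, and we have not attained both at once. When $\mu_0r$ is a fixed fraction of $\mu_1d$, we determine the rank boundary only up to a constant. Finally, Theorem 2b concerns PCPF and does not exclude better algorithms.

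## 7. Appendix

### 7.1. Preliminaries

We use four published inequalities. Their constants are absolute, and $\|\cdot\|_{L^t}$ denotes the moment norm of a random variable.

**Proposition 1** (Boucheron et al., 2013, Theorem 6.10). *If $f$ is a convex $L$-Lipschitz function of independent variables in $[-1,1]$, then $\Pr(f>\mathbb Ef+x)\le\exp(-x^2/(8L^2))$ for $x>0$. Consequently $\|(f-\mathbb Ef)_+\|_{L^t}\le CL\sqrt t$ for $t\ge2$.*

**Proposition 2** (Boucheron et al., 2005, Theorem 2). *Let $f$ be a function of independent variables, and let $f^{(e)}$ be its value after variable $e$ is resampled. Put $V^+=\sum_e\mathbb E'(f-f^{(e)})_+^2$, where $\mathbb E'$ averages over the resampling. Then $\|(f-\mathbb Ef)_+\|_{L^t}\le C\sqrt t\,\|\sqrt{V^+}\|_{L^t}$ for $t\ge2$.*

**Proposition 3** (Maurey–Pisier inequality; Pisier, 1986). *Let $G,G'$ be independent standard Gaussian vectors, let $f$ be a Lipschitz map between finite-dimensional spaces, and let $\Phi$ be convex. Then*
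$$\mathbb E\Phi\big(f(G)-\mathbb Ef(G)\big)\le\mathbb E\Phi\big(\tfrac\pi2f'(G)G'\big).$$
*In particular, real $f$ satisfy $\|f-\mathbb Ef\|_{L^t}\le C\sqrt t\,\big\|\|\nabla f\|_2\big\|_{L^t}$ for $t\ge2$.*

**Proposition 4** (Bandeira et al., 2023, (1.2), (1.11) and Remark 2.6). *Let $\Xi$ be a centered Gaussian $d\times d$ matrix whose entries have covariance at most the identity. Put $\sigma^2=\max\{\|\mathbb E\Xi\Xi^T\|,\|\mathbb E\Xi^T\Xi\|\}$. Then*
$$\mathbb E\|\Xi\|\le C\min\big\{\sigma\sqrt{\log d},\ \sigma+(\log d)^{3/2}\big\}.$$

We also need three elementary facts.

First, for a seminorm $\Phi$ and a linear operator $\mathcal L$,
$$\mathbb E\Phi(\mathcal LG')\le\|\mathcal L\|\,\mathbb E\Phi(G').\tag{9}$$
Indeed, $\|\mathcal L\|G'$ is distributed as $\mathcal LG'$ plus an independent centered Gaussian, so Jensen's inequality applies.

Second, given $(A,D)$, all of $N$, $Z_{\mathcal V}$, $O$, the two certificates and their residuals are odd functions of $G$. They are $C$-Lipschitz in the Frobenius norm, because $\phi$ is $\delta^{-1}$-Lipschitz and $\|\mathcal M^{-1}\|\le\delta^{-1}$. Let $f$ be any matrix that is odd and $C$-Lipschitz in this sense. For a fixed orthogonal projection $\mathcal P$, Proposition 3 applied to $\langle f,\mathcal PE_e\rangle$ gives
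$$\|(\mathcal Pf)_e\|_{L^t}\le C\sqrt t\,\|\mathcal PE_e\|_F\qquad(t\ge2).\tag{10}$$

Third, fix $q=6\log d\ge4$. Suppose a random matrix $B$ satisfies $\|B_e\|_{L^q}\le C\sqrt{qt_e}$, where $t_e\le t$ and $\sum_et_e\le2d^2$. Summing $q$th moments gives
$$\big\|\|B\|_\infty\big\|_{L^q}\le C(qt)^{1/2-1/q}(2qd^2)^{1/q}\le C\max\{(qt)^{1/4},(qt)^{1/2}\}.\tag{11}$$
This bound is the reason no $\log n$ appears in Theorem 1.

### 7.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Independently for each $e$, set $\xi'_e=-1$ with probability $4\delta$, and $\xi'_e=\xi_e$ otherwise. Then $\mathbb E[-\xi_e'\mid\xi]=4\delta-(1-4\delta)\xi_e$. By Jensen's inequality,
$$\mathbb E\Phi(\Theta)\le\mathbb E\Phi\Big(\sup_{\mathcal K}\sum_e-\xi'_e|\Delta_e|\Big).$$
Here $\xi'_e$ equals $1$ with probability $p'$ and $-1$ with probability $\rho'$.

We now replace the summands one at a time. Condition on all summands except the one at $e$, and call their sum $h(\Delta)$. Let $a_\pm=\sup_{\mathcal K}(h(\Delta)\pm\Delta_e)$. Then
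$$\sup_{\mathcal K}(h+|\Delta_e|)=\max(a_+,a_-),\qquad\sup_{\mathcal K}(h-|\Delta_e|)\le\min(a_+,a_-).$$
The values of $\Phi$ at these two suprema therefore sum to at most $\Phi(a_+)+\Phi(a_-)$. Pair the outcome $\xi'_e=-1$ with a part of the outcome $\xi'_e=1$ of equal probability $\rho'$. This shows that the expectation does not decrease when $-\xi'_e|\Delta_e|$ is replaced by $D_e\,\mathrm{sgn}(G_e)\Delta_e-A_e|\Delta_e|$.

After all replacements, apply Jensen's inequality again, using $\mathbb E[\kappa^{-1}N\mid A,D,\mathrm{sgn}(G)]=D\circ\mathrm{sgn}(G)$. □

*Proof of Lemma 2.* For $\Delta\in Q$ we have $\langle N,\Delta\rangle=\langle W\circ F,\Delta\rangle+\langle\Psi,\Delta\rangle$. Since $\|F\|_\infty\le\kappa$,
$$\kappa^{-1}\langle N,\Delta\rangle-\langle A,|\Delta|\rangle\le\delta\|\Delta\|_1+\kappa^{-1}\langle\Psi,\Delta\rangle.$$
If $0\in\mathcal K$ and $\delta\|\Delta\|_1\le1$ on $\mathcal K$, Lemma 1 therefore yields
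$$\mathbb E\Phi(\Theta)\le\mathbb E\Phi\Big(1+2\sup_{\mathcal K}\langle\Psi,\Delta\rangle\Big).\tag{12}$$

Next, take a feasible point $(H,S)$ of (3) and put $\Delta=X(H-H_0)Y^T$. Use the subgradient inequality for the nuclear norm and the triangle inequality on corrupted entries. The objective at $(H,S)$ then exceeds that at $(H_0,S_0)$ by at least
$$-\nu\|\Delta\|_1+\|\mathcal P_{T^\perp}\Delta\|_*+\lambda\langle\xi,|\Delta|\rangle.\tag{13}$$
This expression does not involve $S_0$, and any minimizer has $S=0$ on missing entries. So PCPF is exact if (13) is positive for all nonzero $\Delta\in Q$.

*Part a.* Take
$$\mathcal K=\{\Delta\in Q:\ \delta\|\Delta\|_1+(4\lambda)^{-1}\|\mathcal P_{T^\perp}\Delta\|_*\le1\}.$$
On $\mathcal K$ we have $\langle\Psi,\Delta\rangle\le\delta^{-1}\|\mathcal P_T\Psi\|_\infty+4\lambda\|\Psi\|$. Hence (12) gives $\mathbb E\Theta\le2$. By (4),
$$\|\Delta\|_F\le\sqrt{2/\ell}\,\|\Delta\|_1+\|\mathcal P_{T^\perp}\Delta\|_*\le L:=\max\{\delta^{-1}\sqrt{2/\ell},\,4\lambda\}\quad\text{on }\mathcal K.$$
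Thus $\Theta$ is convex and $L$-Lipschitz in $\xi$. By Proposition 1, $\Theta\le3$ with the stated probability. On this event, homogeneity and $3/4\le1-4\delta\le1$ give
$$\langle\xi,|\Delta|\rangle\ge\delta\|\Delta\|_1-\lambda^{-1}\|\mathcal P_{T^\perp}\Delta\|_*\qquad\text{for all }\Delta\in Q.$$
So (13) is at least $(\delta\lambda-\nu)\|\Delta\|_1$, which is positive for $\Delta\ne0$.

*Part b.* Take $\mathcal K=\{\Delta\in Q:\delta\|\Delta\|_1\le1\}$ and $\Phi(t)=(t-1)_+^2$. Then (12) and Markov's inequality give $\Pr(\Theta>3)\le\delta^{-2}\mathbb E\|\Psi\|_F^2$. The event $\Theta\le3$ does not depend on $L_0$, and it implies $\langle\xi,|\Delta|\rangle\ge\delta\|\Delta\|_1$ on $Q$. Since $\nu\le1$ always, (13) is positive for $\Delta\neq0$ when $\lambda>1/\delta$. □

### 7.3. A Preliminary Lemma

**Lemma 6 (Bounded List of Directions).** *Let $\mathcal V$ and $k$ be as in Lemma 3, let $x_0\in\mathcal V$ be a fixed unit vector, and let $0<\alpha<1$. There is a deterministic set of at most $C_\alpha$ unit vectors in $\mathcal V$ that contains a point within $\alpha$ of $\mathcal M^{-1}x_0/\|\mathcal M^{-1}x_0\|_F$, except with probability $C_\alpha e^{-J_2k}$. The constant $C_\alpha$ depends only on $\alpha,\delta,J_2$.*

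*Proof.* On $\mathcal V$, let $\mathcal Rx=\mathcal P_{\mathcal V}(x-A\circ x)$. Then $\|\mathcal R\|\le1$ and
$$\mathcal M^{-1}=\sum_{j\ge0}(1+\delta)^{-j-1}\mathcal R^j.$$
Choose $j_0\ge1$ so that the coefficients with $j>j_0$ sum to at most $\alpha/8$. Set $\eta=\alpha\delta/(32j_0)$ and $h=\eta/\sqrt{8J_2}$. We may assume $k\ge\eta^{-2}$, since otherwise the claim is trivial for large $C_\alpha$.

*One application of $\mathcal R$.* Fix $x$ in the unit ball of $\mathcal V$. Write $x=x'+x''$, where $x'$ keeps the entries of magnitude above $h/\sqrt k$. Their set $\mathcal H$ has at most $k/h^2$ elements. We apply the formula for $\mathcal R$ to each part.

The vector $\mathcal Rx'$ lies in the image under $\mathcal P_{\mathcal V}$ of the unit ball supported on $\mathcal H$. This image is a deterministic ellipsoid. Its semi-axes are at most 1, and their squares sum to $\sum_{e\in\mathcal H}\theta_e\le h^{-2}$. At most $(h\eta)^{-2}$ of them exceed $\eta$. The ellipsoid therefore has a $2\eta$-net with at most $(3/\eta)^{(h\eta)^{-2}}$ points.

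The quantity $\|\mathcal Rx''-\mathbb E\mathcal Rx''\|_F$ has second moment at most $\sum_ex_e^2\theta_e\le1/k\le\eta^2$. It is convex and $(h/\sqrt k)$-Lipschitz in $A$. By Proposition 1, it exceeds $2\eta$ with probability at most $e^{-J_2k}$.

Except with this probability, $\mathcal Rx$ is thus within $4\eta$ of a deterministic list of bounded size. Projecting the list onto the unit ball of $\mathcal V$ does not increase that distance.

*Iteration.* Start with $\mathcal N_0=\{x_0\}$, and let $\mathcal N_{j+1}$ be the union of the lists attached to the points of $\mathcal N_j$. These sets are deterministic, and their sizes are bounded for $j\le j_0$. Take a union bound over their points and use $\|\mathcal R\|\le1$. Except with probability $C_\alpha e^{-J_2k}$, each $\mathcal R^jx_0$ with $j\le j_0$ is within $4j\eta$ of $\mathcal N_j$.

On this event, $\mathcal M^{-1}x_0$ is within $\alpha/8+4j_0\eta/\delta=\alpha/4$ of the set $\sum_{j\le j_0}(1+\delta)^{-j-1}\mathcal N_j$. Since $\|\mathcal M^{-1}x_0\|_F\ge1/2$, normalizing the nonzero points of this set proves the lemma. □

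### 7.4. Proof of Lemma 3

*Step 1: a scalar inequality.* We claim that, for $|y|\le1$ and any entry $f$,
$$\mathbb E\exp\big(s(yN_f-y^2A_f)\big)\le\exp(-J'y^2).\tag{14}$$
Put $t=y^2$. Since $\phi(G_f)$ is symmetric and lies in $[-1,1]$, the left side multiplied by $e^{J't}$ is at most
$$g(t)=(1-p'-\rho')e^{J't}+2\rho'\cosh(s\sqrt t)\,e^{J't}+(p'-\rho')e^{(J'-s)t}.$$
The middle term is a power series in $t$ with nonnegative coefficients, so all three terms are convex on $[0,1]$. Also $g(0)=1$, and the definitions of $s$ and $J'$ give
$$g(1)=e^{J'}\big(1-p'-\rho'+\rho'e^s+p'e^{-s}\big)=1.$$
Hence $g\le1$ on $[0,1]$, which proves (14).

*Step 2: a fixed direction.* Let $x\in\mathcal V$ be a fixed unit vector and put $y=\sqrt k\,x$. Then $|y_f|\le\sqrt{k\theta_f}\le1$ and $\sum_fy_f^2=k$. By independence, (14) and (5),
$$\Pr\Big(\langle x,N\rangle>\sqrt k\,\big(\langle A,x\circ x\rangle-4\delta\big)\Big)\le e^{4\delta sk-J'k}\le e^{-J_2k}.\tag{15}$$

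*Step 3: the random direction.* Write $Z=Z_{\mathcal V}$. If $\theta_e=0$ then $Z_e=0$, so assume $\theta_e>0$. Put $v=\mathcal M^{-1}\mathcal P_{\mathcal V}E_e$ and $\hat v=v/\|v\|_F$. Then $Z_e=\langle v,N\rangle$, and
$$\langle A,v\circ v\rangle\le\langle v,\mathcal Mv\rangle=v_e\le\|v\|_F/\sqrt k.$$
Thus $1/\|v\|_F\ge\sqrt k\,\langle A,\hat v\circ\hat v\rangle$. Since $\langle A,\hat v\circ\hat v\rangle\le1$, the event $Z_e>1-2\delta$ implies
$$\langle\hat v,N\rangle>\sqrt k\,\big(\langle A,\hat v\circ\hat v\rangle-2\delta\big).\tag{16}$$

Apply Lemma 6 with $x_0=\mathcal P_{\mathcal V}E_e/\sqrt{\theta_e}$ and $\alpha=\min\{\delta/2,\delta/\sqrt{2J_2}\}$. Let $x$ be a point of the list nearest to $\hat v$, chosen as a function of $A$. Outside the exceptional event, $\|\hat v-x\|_F\le\alpha$, and so $|\langle A,\hat v\circ\hat v-x\circ x\rangle|\le\delta$.

Given such an $A$, the entries of $N$ are independent, symmetric and bounded by 1. By Hoeffding's inequality, $\langle\hat v-x,N\rangle\le\delta\sqrt k$ except with probability $\exp(-\delta^2k/(2\alpha^2))\le e^{-J_2k}$. When both bounds hold, (16) implies the event in (15) for a point of the list. A union bound over the list and symmetry give
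$$\Pr(|Z_e|>1-2\delta)\le Ce^{-J_2k}.$$

Finally, choose $t>1$ with $J_2(1-1/t)=J_1$. Hölder's inequality and (10) give
$$\mathbb E\psi_{1-2\delta}(Z_e)^2\le\|Z_e\|_{L^{2t}}^2\,\Pr(|Z_e|>1-2\delta)^{1-1/t}\le C\theta_e\exp(-J_1k).\qquad\square$$

### 7.5. Proof of Lemma 4

Write $Z=Z_Q$ and $\Psi=\Psi^{\rm feat}$.

*Proof of 4a.* Use (7) and sum Lemma 3 over all entries, with $k=m$ and $\sum_e\theta_e=d^2$. □

*Proof of 4b.* Combine (10) and (11) with $t_e=\|\mathcal P_TE_e\|_F^2\le2/\ell$. □

*Proof of 4c. Step 1: reduction to a Gaussian matrix.* Let $B_e=\mathbf 1\{|Z_e|>1-\delta\}$. Given $(A,D)$, the map $G\mapsto X^T\Psi Y$ is odd and Lipschitz. By (7), its derivative in direction $G'$ is almost everywhere
$$X^T(B\circ\mathcal LG')Y,\qquad\text{where }\mathcal LG'=W\circ\mathcal M^{-1}\mathcal P_Q\big(D\circ\phi'(G)\circ G'\big).$$
The formula is also valid on $\{|Z_e|=1-\delta\}$, because the gradient of $Z_e$ vanishes almost everywhere on a level set. We have $\|\mathcal L\|\le2\delta^{-2}$ and $\|\Psi\|=\|X^T\Psi Y\|$. Proposition 3 and (9) therefore give
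$$\mathbb E\|\Psi\|\le C\,\mathbb E\|X^T(B\circ G')Y\|.\tag{17}$$
Given $B$, the matrix on the right satisfies the hypothesis of Proposition 4. Its parameter is $\sigma=\max(\sigma_1,\sigma_2)$, where
$$\sigma_1^2=\Big\|\sum_i\Big(\sum_jB_{ij}\|\mathbf y_j\|_2^2\Big)\mathbf x_i\mathbf x_i^T\Big\|$$
and $\sigma_2$ is the analogous quantity for columns.

*Step 2: one row.* Define
$$f_i=\Big(\sum_j\|\mathbf y_j\|_2^2\,\psi_{1-2\delta}(Z_{ij})^2\Big)^{1/2}.$$
Then $\sum_jB_{ij}\|\mathbf y_j\|_2^2\le\delta^{-2}f_i^2$. Lemma 3 and $\sum_j\|\mathbf y_j\|_2^2=d$ give $\mathbb Ef_i^2\le Cde^{-J_1m}$.

As a function of $Z\in Q$, $f_i$ is convex. It is also $m^{-1/2}$-Lipschitz, because row $i$ of any $\Delta\in Q$ has norm at most $\|\mathbf x_i\|_2\|\Delta\|_F$. So it has a subgradient $h\in Q$ at $Z$ with $\|h\|_F\le m^{-1/2}$.

Resample $(A_e,N_e)$, and mark the new quantities with primes. Subtracting the two versions of (6) gives
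$$Z-Z'=\gamma_e\,\mathcal M^{-1}\mathcal P_QE_e,\qquad\gamma_e=N_e-N_e'+(W'_e-W_e)Z'_e.$$
The same identity with the roles exchanged shows $|Z'_e-Z_e|\le(2+|Z_e|)/\delta$. Hence $|\gamma_e|\le C(1+\|Z\|_\infty)$. Convexity gives $f_i(Z)-f_i(Z')\le\gamma_e(\mathcal M^{-1}h)_e$, and therefore
$$V^+\le C(1+\|Z\|_\infty)^2/m.$$
By (10) and (11), $\big\|\|Z\|_\infty\big\|_{L^q}\le C(1+\sqrt{q/m})$. Proposition 2 now yields
$$\|f_i\|_{L^q}\le C\Big(\sqrt{de^{-J_1m}}+1+q/m\Big).\tag{18}$$

*Step 3: all rows.* For a unit vector $a$, the numbers $\langle\mathbf x_i,a\rangle^2$ sum to 1 and are at most $\|\mathbf x_i\|_2^2$. By Jensen's inequality,
$$(\delta\sigma_1)^q\le\sum_i\|\mathbf x_i\|_2^2f_i^q.$$
Thus $\mathbb E\sigma_1\le\delta^{-1}d^{1/q}\max_i\|f_i\|_{L^q}$. The same argument applies to columns, so $\mathbb E\sigma$ also obeys the bound in (18).

If $J_1m\le\frac12\log d$, then $\sqrt{de^{-J_1m}}\ge d^{1/4}$, which dominates both $q$ and $(\log d)^{3/2}$ up to a constant. The second bound of Proposition 4 and (17) give $\mathbb E\|\Psi\|\le C\sqrt{de^{-J_1m}}$.

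If $J_1m>\frac12\log d$, then $q/m\le C$. The first bound of Proposition 4 gives
$$\mathbb E\|\Psi\|\le C\Big(\sqrt{mde^{-J_1m}}+\sqrt{\log d}\Big).$$
Since $J_1>J$, both estimates are at most $C\sqrt{d_J}$. □

### 7.6. Proof of Lemma 5

*Proof of 5a.* Given $(A,D)$, the residual is odd and $C$-Lipschitz in $G$. Proposition 3 and (9) bound its expected norm by $C\,\mathbb E\|X^TG'Y\|$. This is at most $C\sqrt d$, because $X^TG'Y$ is a standard Gaussian $d\times d$ matrix. □

*Proof of 5b. Step 1: removing the clipping.* Let $\Psi_0=N-W\circ(Z_1+Z_2-O)$. Considering equal and opposite signs separately shows that, entrywise,
$$|Z_1+Z_2-O|\le\max(|Z_1|,|Z_2|)+\delta.$$
Clipping therefore changes each entry by at most $|\psi_{1-2\delta}(Z_1)|+|\psi_{1-2\delta}(Z_2)|$. Both $T_1$ and $T_2$ have dimension $rd$. Lemma 3 with $k=\ell$ gives
$$\mathbb E\|\mathcal P_T(\Psi^{\rm tan}-\Psi_0)\|_F^2\le Crd\,e^{-J_1\ell}\le C(rd)^{1-J_1/J}\le Cd^{-c}.$$
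It remains to bound $\|\mathcal P_T\Psi_0\|_\infty$.

*Step 2: the two spaces overlap little.* Abbreviate $\mathcal P_{T_1},\mathcal P_{T_2}$ as $\mathcal P_1,\mathcal P_2$, and put $u=\mu_0r/n$, so that $u^2=m/\ell^2$. The two projections commute. Their product $\mathcal P_0$ satisfies
$$\mathcal P_T=\mathcal P_1+\mathcal P_2-\mathcal P_0,\qquad\|\mathcal P_0E_e\|_F\le u.$$
For $\pi\in T_1$ and $x\in T_2$, incoherence gives $\pi_{ij}^2\le u\|\pi_{\cdot j}\|_2^2$ and $x_{ij}^2\le u\|x_{i\cdot}\|_2^2$. Multiplying and summing,
$$\|\pi\circ x\|_F\le u\,\|\pi\|_F\|x\|_F.\tag{19}$$
Since $q\le6J\ell$ and $m\ge1$, we also have
$$\ell^{-1/2}+u\sqrt q\le C\sqrt{m/\ell}.\tag{20}$$

*Step 3: one entry.* Fix $e$ and let $\pi=\mathcal P_1E_e$. By (6),
$$(\mathcal P_1\Psi_0)_e=\langle W\circ\pi,O\rangle-\langle\mathcal P_2(W\circ\pi),Z_2\rangle.$$
Given $(A,D)$, this is an odd Lipschitz function of $G$. An entry of $O$ vanishes locally wherever the same entry of $|Z_2|$ is below $\delta$. The gradient in $G$ therefore has norm at most
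$$C\|\pi\circ Z_2\|_F+C\|\mathcal P_2(W\circ\pi)\|_F.\tag{21}$$

Consider the first norm in (21), given $(A,D)$. Its second moment is at most $C\|\pi\|_F^2/\ell$ by (4) and (10). By (19), it is $Cu\|\pi\|_F$-Lipschitz in $G$. Proposition 3 and (20) bound its $L^q$ norm by $C\sqrt{m/\ell}\,\|\pi\|_F$.

The entries of $\mathbb EW$ are all equal and at most 2. So the second norm in (21) is at most
$$2\|\mathcal P_0E_e\|_F+\|\mathcal P_2((A-\mathbb EA)\circ\pi)\|_F.$$
The last term has second moment at most $\|\pi\|_F^2/\ell$. It is convex in $A$, and $u\|\pi\|_F$-Lipschitz by (19). Proposition 1 and (20) bound its $L^q$ norm by $C\sqrt{m/\ell}\,\|\pi\|_F$ as well.

Apply Proposition 3 conditionally with the gradient bound (21), and then average over $(A,D)$. Treat $\mathcal P_2\Psi_0$ symmetrically, and treat $\mathcal P_0\Psi_0$ by (10). Together these give
$$\|(\mathcal P_T\Psi_0)_e\|_{L^q}\le C\sqrt{qt_e},\qquad t_e=\|\mathcal P_0E_e\|_F^2+\frac m\ell\|\mathcal P_TE_e\|_F^2.$$
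Here $\sum_et_e\le2d^2$ and $qt_e\le3qm/\ell^2\le Cm/\ell$. Since $m\le\ell$, (11) yields $\mathbb E\|\mathcal P_T\Psi_0\|_\infty\le C(m/\ell)^{1/4}$. With Step 1, this proves the lemma. □
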